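# How Much Width Does Predictive Coding Need to Implement Backpropagation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) was recently shown to compute the gradients of backpropagation (BP) on linear residual networks whose width $N$ greatly exceeds their depth $L$. We determine how far this result extends. We study linear networks with residual branches of size $L^{-\alpha}$, which run from multi-layer perceptrons ($\alpha=0$) to depth-scaled residual networks ($\alpha=1/2$). For all of them, a width of about $L$ makes the PC energy match the loss at initialisation. For $\alpha<1/2$, however, we prove that the initial gradients align only from a width of about $L^{3/2-\alpha}$. Matching BP during training requires width $L^{2-2\alpha-o(1)}$, for every learning rate and every polynomially bounded output scale, and we give a parameterisation that attains this exponent. The condition $N\gg L$ therefore cannot be extended to any $\alpha<1/2$, and without skip connections the required width is quadratic in the depth.

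## 1 Introduction

When can a local learning rule stand in for backpropagation? Predictive coding relaxes the activities of a network to the minimum of an energy and then updates each weight using neighbouring signals. It approximates BP when this relaxation barely disturbs the forward pass (Whittington & Bogacz, 2017).

Innocenti, Achour and Bogacz (2026) showed that width alone can produce this situation. For linear networks, the equilibrated energy is the loss divided by a weight-dependent factor $s$. They derive $s=1+\Theta(L/N)$ and conclude that PC implements BP on residual networks with $N\gg L$.

They find the same law for multi-layer perceptrons (MLPs). Yet in their experiments the gradients of deep MLPs lose alignment, which they attribute to a fragile forward pass. This raises the following question:

***If the forward pass is stable, is $N\gg L$ enough for PC to implement BP? If not, how much width is needed?***

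We show that it is not enough, and we find the optimal exponent. Long products of random layers transmit few directions, so the forward and backward signals occupy nearly orthogonal subspaces. A network can then fit its targets only by amplifying these signals, and $s$ measures the backward amplification.

After some background (§2), we treat initialisation (§3) and training (§4), and then discuss the scope of the results (§5). Related work and all proofs are in Appendix A.

### 1.1 Summary of contributions

- The energy can converge to the loss while the PC and BP gradients become orthogonal (Theorem 1).
- Every training path that stays correlated with BP raises $s-1$ to at least $L^{2-2\alpha-o(1)}/N$ (Theorem 2). This holds at finite width, for MLPs down to $N=L\log^2L$. Below the corresponding threshold, PC cannot match BP on either algorithm's trajectory (Corollary 1).
- With a suitable output scale, $N\gg L^{2-2\alpha}$ suffices (Theorem 3).

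The table gives the thresholds up to factors $L^{o(1)}$. The first two rows use a constant output scale, and the last uses the best one. All three meet at $\alpha=1/2$.

| PC matches BP in | Width | MLP |
|---|---|---|
| energy, at initialisation (previously known) | $L$ | $L$ |
| gradient direction, at initialisation | $L^{3/2-\alpha}$ | $L^{3/2}$ |
| energy and gradient, during training | $L^{2-2\alpha}$ | $L^2$ |

## 2 Background

### 2.1 General parameterisation

Fix $\alpha\in[0,1/2]$. Set $\zeta=L^{-\alpha}$ and call $K=\zeta^2L=L^{1-2\alpha}$ the *effective depth*.

The parameters are $\theta_1\in\mathbb R^{N\times D}$, $\theta_2,\dots,\theta_{L-1}\in\mathbb R^{N\times N}$ and $\theta_L\in\mathbb R^{1\times N}$. They are initialised with independent $\mathcal N(0,1/N)$ entries. The layer maps are
$$A_1=\theta_1,\qquad A_\ell=\sqrt{1-\zeta^2}\,I+\zeta\theta_\ell\quad(1<\ell<L),\qquad A_L=\theta_L.$$
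Define
$$J_{k,j}=A_k\cdots A_{j+1},\qquad H_\ell=J_{\ell,0},\qquad g_\ell=J_{L,\ell}^\top,$$
where an empty product is the identity. For an input $x$, the activations are $\sqrt N H_\ell x$. The prediction is $f(x)=\langle\beta,x\rangle$, where $\beta=g_0/\gamma_0$ and $\gamma_0>0$ is the output scale.

This is the mean-field parameterisation of Innocenti et al. (2026), with $\theta_\ell=W^{(\ell)}/\sqrt N$ and with $1/\sqrt D$ absorbed into $x$. At $\alpha=0$ it is their MLP. At $\alpha=1/2$ it is their residual network, up to bounded rescalings. The factor $\sqrt{1-\zeta^2}$ keeps the forward pass stable in between (Li et al., 2021; Chizat & Netrapalli, 2024).

For a fixed dataset with scalar targets, the mean squared error has the form
$$\mathcal L=\mathcal L_0-\langle b,\beta\rangle+\tfrac12\beta^\top\Sigma\beta.$$
Here $\Sigma$ is the input second-moment matrix and $b$ is the input–target correlation. We assume $b\ne0$. We call $E=\mathcal L_0-\mathcal L$ the *progress* and write $E_*>0$ for its maximum.

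### 2.2 Predictive coding networks

In terms of the hidden prediction errors $e_\ell$, the PC energy of one example is
$$\frac12\sum_{\ell=1}^{L-1}\|e_\ell\|^2+\frac12\Big(y-f(x)-\frac{1}{\gamma_0\sqrt N}\sum_{\ell=1}^{L-1}\langle g_\ell,e_\ell\rangle\Big)^2.$$
Minimising over the errors and averaging over the data gives the equilibrated energy (Innocenti et al., 2024):
$$\mathcal F^*=\frac{\mathcal L}{s},\qquad s=1+\frac{S}{\gamma_0^2N},\qquad S=\sum_{\ell=1}^{L-1}\|g_\ell\|^2.\tag{1}$$
The *BP flow* is $\dot\theta=-\eta_0\gamma_0^2\nabla\mathcal L$, and the *PC flow* is $\dot\theta=-\eta_0\gamma_0^2\nabla\mathcal F^*$. Both $\eta_0$ and $\gamma_0$ may depend on $L$.

**Standing assumption.** We take $L\to\infty$ with $N\ge K\log^2L$. "With high probability" (w.h.p.) means with probability tending to one over the initialisation, and $N\gg M$ means $N/M\to\infty$.

## 3 Width Requirements at Initialisation

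Convergence of $s$ to one does not control $\nabla s$. As a result, the gradients have a threshold of their own.

> **Theorem 1 (Gradient alignment at initialisation).** Fix $\alpha<1/2$ and $\gamma_0$, and let $N\gg L$. W.h.p. at initialisation, $\|H_\ell x\|=(1+o(1))\|x\|$ uniformly over $\ell<L$, and $s=1+(1+o(1))L/(\gamma_0^2N)$. Moreover,
> $$\cos(\nabla\mathcal F^*,\nabla\mathcal L)=\frac{1}{\sqrt{1+\kappa^2}}+o(1),\qquad \frac{c\,L^{3/2-\alpha}}{N\log L}\le\kappa\le\frac{C\,L^{3/2-\alpha}}{N}.$$
> For MLPs, $\kappa=(1+o(1))\,\mathcal L_0L^{3/2}/(\sqrt3\,\gamma_0\|b\|N)$.

The proof is in §A.4. As an example, take an MLP with $N=L^{5/4}$. Its forward pass is stable and its energy converges to the loss, but the cosine tends to zero.

> ***Takeaway 1:*** *A stable forward pass and $s\to1$ do not imply that PC computes the BP gradient.*

## 4 Width Requirements during Training

### 4.1 A lower bound for every output scale

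Equation (1) suggests a remedy, since increasing $\gamma_0$ shrinks $s-1$ at initialisation. We show that training removes this advantage.

Call a $C^1$ path from the initialisation *$c_0$-aligned* if, at all times, $\dot\theta$ and $\nabla\mathcal L$ are nonzero and $\cos(\dot\theta,-\nabla\mathcal L)\ge c_0$. The BP flow is aligned. So is the PC flow for as long as it approximates BP. The definition does not involve the learning rate.

> **Theorem 2 (Growth of the energy rescaling).** Fix $\alpha<1/2$ and $\varepsilon,c_0,C_0>0$, and let $K^{-1/2}\le\gamma_0\le L^{C_0}$. W.h.p., every $c_0$-aligned path satisfies, at all times,
> $$s-1\ \ge\ \frac{L^{2-2\alpha-\varepsilon}}{N}\,\|\beta\|^2.$$

For intuition, $\gamma_0f(x)=\langle g_\ell,H_\ell x\rangle$ at every layer. The layers below $\ell$ confine $H_\ell x$ to a small subspace, and the layers above confine $g_\ell$ to an independent one. An order-one prediction thus needs large signals. Large signals make the loss fall while the weights barely move, so the subspaces never become aligned. Section A.5 makes this argument precise.

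> **Corollary 1 (PC does not converge to BP below the threshold).** Fix $\alpha<1/2$ and $\varepsilon,C_0>0$. Let $N\le L^{2-2\alpha-2\varepsilon}$ and $\gamma_0\le L^{C_0}$. Fix $e\in(0,E_*)$ and $\tau\in(0,1)$. The following hold w.h.p.
>
> 1. If $\gamma_0\le K^{-1/2}$, then $\mathcal F^*/\mathcal L\to0$ at initialisation.
> 2. If $\gamma_0\ge K^{-1/2}$, then $\mathcal F^*/\mathcal L\to0$ uniformly on the part of the BP trajectory where $E\ge e$. Moreover, each of the two flows has a time at which $E\le e$ and
> $$\|\nabla\mathcal F^*-\nabla\mathcal L\|>\tau\|\nabla\mathcal L\|.$$

Since $e$ is arbitrary, the approximation fails before any fixed fraction of the task has been learned.

### 4.2 A parameterisation that attains the exponent

> **Theorem 3 (PC convergence to BP above the threshold).** Fix $\alpha\in[0,1/2]$, and let $\bar\gamma>0$ be a sufficiently small constant depending on the data. Take $\gamma_0=\bar\gamma/\sqrt K$ and $\eta_0=1/K$. Suppose that $\epsilon_L=L^{2-2\alpha}/N\to0$.
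>
> W.h.p., the BP flow satisfies $E_*-E(t)\le Ce^{-ct}$. On every fixed time interval, both flows satisfy
> $$s-1=\Theta(\epsilon_L),\qquad \|\nabla\mathcal F^*-\nabla\mathcal L\|=O(\epsilon_L)\,\|\nabla\mathcal L\|,$$
> and their predictors $\beta$ and feature maps $H_\ell$ differ by $O(\epsilon_L)$.

The proof is in §A.6. At $\alpha=0$, these are the depth scalings that Chizat and Netrapalli (2024) proposed for feature learning with BP. At $\alpha=1/2$, the theorem recovers the condition $N\gg L$.

> ***Takeaway 2:*** *The best achievable width exponent is $2-2\alpha$. Within this family, linear width suffices only at $\alpha=1/2$.*

## 5 Discussion

### 5.1 Summary

Matching the energy, matching the initial gradient and matching BP through training are three different requirements. They coincide for the residual networks of Innocenti et al. (2026). For every larger branch scale in our family, they differ by powers of the depth.

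### 5.2 Implications

The law $s=1+\Theta(L/N)$ for deep MLPs holds at initialisation but does not survive training. The choice $\alpha=1/2$ therefore matters for PC even when the forward pass has been stabilised by other means.

The results also quantify weak output nudging, which recent large-scale implementations use (Kerjan et al., 2026; Forasassi et al., 2027). Weight the output energy by $\lambda$ and divide the update by $\lambda$. The objective becomes $\mathcal L/(1+\lambda S/(\gamma_0^2N))$. Under the standing assumption, the same proofs then give our thresholds with $N/\lambda$ in place of $N$.

### 5.3 Limitations and future directions

**Setting.** We treat linear networks with scalar output, exact inference, continuous time and a global learning rate. We ran no experiments. The width–depth experiments of Innocenti et al. use Adam and several outputs, so our results only suggest an explanation for their MLP findings.

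**Remaining gaps.** The lower bound loses a factor $L^\varepsilon$, and sufficiency is proved for one output scaling. Corollary 1 compares gradients as vectors. We do not determine whether their directions alone stay aligned between the second and third thresholds.

## A Appendix

### A.1 General notation

Matrix norms are operator norms, and parameter space has the Euclidean norm. A superscript $0$ denotes initialisation, and $\rho=\|\theta-\theta^0\|$. Constants $c,C>0$ may depend on the data and on fixed parameters, but not on $N$ or $L$. Throughout, $L$ is sufficiently large.

A stretch of $n$ layers has *effective length* $\bar n=\zeta^2n$. Put $\zeta_1=\zeta_L=1$ and $\zeta_\ell=\zeta$ otherwise, so that $K\le\sum_\ell\zeta_\ell^2\le3K$.

Let $r=\Sigma\beta-b$. Since $b$ lies in the range of $\Sigma$, we have $\|r\|^2\asymp E_*-E$. Differentiation gives
$$\|\nabla\mathcal L\|^2=\gamma_0^{-2}\sum_{\ell=1}^L\zeta_\ell^2\|g_\ell\|^2\|H_{\ell-1}r\|^2,\tag{2}$$
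$$\nabla\mathcal F^*=\frac1s\Big(\nabla\mathcal L-\frac{\mathcal L}{s}\nabla s\Big),\qquad \nabla_{\theta_\ell}S=2\zeta_\ell\,g_\ell q_{\ell-1}^\top,\qquad q_\ell=\sum_{k=1}^{\ell}J_{\ell,k}g_k.\tag{3}$$

### A.2 Related work

**PC at large width.** The closest work is Innocenti et al. (2026), whose setting we adopt. Ishikawa et al. (2024) obtained a BP limit at fixed depth. Innocenti et al. (2025) proved convergence of the energy at initialisation for residual networks. Oliviers et al. (2026) compare how well PC and BP updates align with the targets. To our knowledge, no published result gives a superlinear lower bound on the width that PC needs.

**Depth scaling of BP.** Pennington et al. (2017) showed that the Jacobian spectra of Gaussian networks spread with depth. The exponent $3/2$ appears in the learning rates of Jelassi et al. (2023), and Chizat and Netrapalli (2024) relate it to an angle with cosine of order $L^{-1/2}$. Theorem 1 rests on the same effect. Those analyses concern initialisation, whereas Theorem 2 needs control along entire trajectories.

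**Techniques.** Studying singular values through volume growth goes back at least to Newman (1986); see also Hanin and Paouris (2021). Lemma 1 uses this idea with standard Gaussian concentration and net arguments. Lemma 2 and the BP part of Theorem 3 follow the perturbative approach of Du and Hu (2019) and Marion and Chizat (2024). Lemma 2 controls the full network only for $\rho\lesssim1/K$. Lemmas 3 and 4 work beyond that radius.

### A.3 Useful results for random products

When $\alpha<1/2$, call $n\le L$ *admissible* if $\bar n\ge\sqrt K$. For such $n$, set
$$d_n=\lceil80N\log L/\bar n\rceil,\qquad n_+=\lfloor n/\log^2L\rfloor,\qquad I(k_0,n)=[k_0-2n,\,k_0+2n].$$
Then $\log^3L\le d_n=o(N)$. The *leading* left or right subspace of a matrix is the span of its top $d_n$ left or right singular vectors.

**Lemma 1.** W.h.p. the following hold simultaneously. Items 3–5 apply to every admissible $n$ when $\alpha<1/2$.

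1. Uniformly for $1\le\ell<L$, $\|g^0_\ell\|$ and all singular values of $H^0_\ell$ are $1+o(1)$. Also $\|g_0^0\|=o(K^{-1/2})$.
2. $\|J^0_{k,j}\|\le C\sqrt{1+\zeta^2(k-j)}$ for $0\le j\le k\le L$.
3. If $1\le j<k<L$ and $k-j\ge n$, then the $d_n$-th singular value of $J^0_{k,j}$ is at most $L^{-3}$.
4. If $2n<L$, $1\le\ell\le n$ and $V$ is the leading right subspace of $J^0_{2n,\ell}$, then $\|\Pi_VH^0_\ell\|\le C\sqrt{\log L/\bar n}$.
5. Suppose $I(k_0,n)\subset[1,L-1]$ and put $w=2n_+$. Let $u$ lie in the leading left subspace of $J^0_{k_0-w,k_0-2n}$, and let $v$ lie in the leading right subspace of $J^0_{k_0+2n,k_0+w}$. For $|k-k_0|\le w$, put $u_k=J^0_{k,k_0-w}u$ and $v_k=(J^0_{k_0+w,k})^\top v$. Then $\|u_k\|$ and $\|v_k\|$ are within a factor 2 of $\|u\|$ and $\|v\|$ respectively, and
$$|\langle u_{k_0},v_{k_0}\rangle|\le C\sqrt{\log L/\bar n}\;\|u_{k_0}\|\,\|v_{k_0}\|.$$

*Proof.* Let $A$ be a hidden layer map at initialisation, and let $J$ be a product of $n$ independent copies. The law of $A$ is invariant under transposition and orthogonal conjugation.

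*Single vectors.* For a unit vector $v$, the variable $X=\|Av\|$ is a $\zeta/\sqrt N$-Lipschitz function of a standard Gaussian vector, and $\mathbb EX^2=1$. Hence $1-\mathbb EX$ and $\mathbb E(X-1)^2$ are $O(\zeta^2/N)$, and $\mathbb P(X<1/2)\le e^{-cN/\zeta^2}$.

The variable $Y=\log\max(X,1/2)$ is $2\zeta/\sqrt N$-Lipschitz. It satisfies $|Y-(X-1)|\le C(X-1)^2$, so its mean is $O(\zeta^2/N)$. Since $\|Jv\|$ is a product of $n$ independent copies of $X$, Gaussian concentration gives
$$\mathbb E\|Jv\|^{2p}\le e^{C\bar np^2/N},\qquad \mathbb P\big(|\log\|Jv\||>t\big)\le3L\,e^{-ct^2N/\bar n}\tag{4}$$
for $p\ge1$ and $C\bar n/N\le t\le1$.

*Item 1.* W.h.p. $A_1^\top A_1=I+o(1)$ and $\|A_L\|=1+o(1)$. Condition on these two layers and apply (4) with $t=(\log L)^{-1/4}$, using polarisation for $H_\ell$. Finally, $g_0=A_1^\top g_1=O_{\mathbb P}(N^{-1/2})$, because $g_1$ is independent of $A_1$.

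*Item 2.* Item 1 covers $j=0$ and $k=L$. Otherwise, take $p=\lceil N/(1+\bar n)\rceil$ and an independent standard Gaussian vector $z$. By (4), $\mathbb E\|Jz\|^{2p}\le(CN)^p$. Projecting $z$ onto the top right singular vector gives
$$\mathbb E_z\|Jz\|^{2p}\ge(2p-1)!!\,\|J\|^{2p}\ge(p/e)^p\|J\|^{2p}.$$
So $\mathbb E\|J\|^{2p}\le(C(1+\bar n))^p$. Markov's inequality gives the claim with failure probability $e^{-p}$.

*Item 3.* Take orthonormal $v_1,\dots,v_d$ and expand $Av_1\wedge\dots\wedge Av_d$ according to which factors use the Gaussian part of $A$. The terms are orthogonal in $L^2$. Before its scalar coefficient, a term with $i$ Gaussian factors has expected squared norm
$$\prod_{j=0}^{i-1}\Big(1-\frac{d-i+j}{N}\Big)\le e^{-i(d-1)/(2N)}.$$
One layer therefore multiplies the expected squared $d$-volume by at most
$$\big(1-\zeta^2+\zeta^2e^{-(d-1)/(2N)}\big)^d\le e^{-\zeta^2d(d-1)/(4N)}.$$
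The sum of the principal $d\times d$ minors of $J^\top J$ is at least $\sigma_d(J)^{2d}$. Thus
$$\mathbb E\,\sigma_d(J)^{2d}\le\Big(\frac{eN}{d}\,e^{-\bar n(d-1)/(4N)}\Big)^d.$$
For $d=d_n$ this is at most $L^{-7d}$, and the bound only improves for longer products. The failure probability is at most $L^{-d_n}$.

*Angles.* Let $U$ be a uniformly distributed $d$-dimensional subspace, and let $V$ be an independent subspace of dimension at most $d$. Then
$$\|\Pi_U\Pi_V\|\le C\sqrt{d/N}\quad\text{with probability at least }1-2e^{-d}.\tag{5}$$
Indeed, write $U$ as a random rotation of a fixed subspace. Take $1/4$-nets of size at most $9^d$ in both unit spheres, and apply the spherical tail bound $2e^{-Nt^2/2}$ to each pair.

*Items 4 and 5.* Leading subspaces are almost surely well defined, and they are uniformly distributed by conjugation invariance. In item 4, $V$ and $H^0_\ell$ depend on disjoint layers, so (5) applies.

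In item 5, both subspaces are independent of the middle $2w$ layers. Apply (4) with $t=1/20$ on $1/10$-nets of size at most $21^{d_n}$. This gives the norm bounds, because $N/\bar w\ge c\,d_n\log L$. The images of the two subspaces at layer $k_0$ depend on disjoint layers and are uniformly distributed, so (5) gives the last claim.

Apart from the finitely many events concerning $A_1$ and $A_L$, we have used $O(L^3)$ events. Each fails with probability at most $e^{-c\log^{3/2}L}$, so a union bound completes the proof. ∎

On this event, Lemmas 2–4 are deterministic and hold for every $\theta$ in the stated ball. Write $\Delta_i=A_i-A_i^0$. Telescoping gives
$$J_{k,j}-J^0_{k,j}=\sum_{i=j+1}^kJ^0_{k,i}\Delta_iJ_{i-1,j}=\sum_{i=j+1}^kJ_{k,i}\Delta_iJ^0_{i-1,j}.\tag{6}$$

**Lemma 2.** There is a constant $c_1>0$ such that, if $\bar n\ge1$ and $\bar n\rho\le c_1$, then:

- $\|J_{k,j}\|\le C\sqrt{\bar n}$ whenever $k-j\le n$;
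- the singular values of $H_\ell$ lie in $[1/2,2]$ for $\ell\le\min(n,L-1)$;
- $\|g_\ell\|\in[1/2,2]$ for $\ell\ge\max(1,L-n)$.

*Proof.* Over any $n$ consecutive layers, Cauchy–Schwarz gives $\sum_i\|\Delta_i\|\le2\sqrt{\bar n}\,\rho$. By Lemma 1(2) and the first identity in (6),
$$\|J_{k,j}-J^0_{k,j}\|\le C\bar n\rho\max_{j\le i\le k}\|J_{i,j}\|.$$
For small $c_1$, the maximum is therefore at most twice its initial value. This gives the first claim. Taking $j=0$ and using Lemma 1(1) gives the second. The other identity in (6) gives the third in the same way. ∎

### A.4 Derivation of the threshold at initialisation

All quantities in this section are at initialisation. Lemma 1(1) gives the claims of Theorem 1 about $H_\ell$ and $s$. It also gives $r=-b+o(1)$ and $\mathcal L=\mathcal L_0+o(1)$. By (2),
$$\|\nabla\mathcal L\|=(1+o(1))\sqrt K\,\|b\|/\gamma_0.$$
Define $\kappa=\mathcal L\|\nabla s\|/(s\|\nabla\mathcal L\|)$.

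**The two gradient terms are nearly orthogonal.** By (3),
$$\langle\nabla S,\nabla\mathcal L\rangle=\gamma_0^{-1}\langle A_1^\top z,r\rangle,\qquad z=2\sum_{\ell=2}^L\zeta_\ell^2\|g_\ell\|^2J_{\ell-1,1}^\top q_{\ell-1}.$$
The vector $z$ is independent of $A_1$. Lemma 1(2) and Cauchy–Schwarz give $\|z\|\le CK\|\nabla S\|$. Hence the cosine $\omega$ between $\nabla S$ and $\nabla\mathcal L$ is $O_{\mathbb P}(\sqrt{K/N})$, which tends to zero. Uniformly in $\kappa$,
$$\cos(\nabla\mathcal F^*,\nabla\mathcal L)=\frac{1-\kappa\omega}{\sqrt{1-2\kappa\omega+\kappa^2}}=\frac1{\sqrt{1+\kappa^2}}+o(1).$$

**Size of $\nabla S$.** Lemma 1 gives $\|q_\ell\|\le CL\sqrt K$, so $\|\nabla S\|\le CLK$.

For a lower bound, take $n=\lceil L/\log L\rceil$ and $L/2\le\ell<L$. Put $q'=J_{\ell,\ell-n}q_{\ell-n}$. Then
$$\|q_\ell-q'\|\le Cn\sqrt{\bar n}\le\frac{CL\sqrt K}{\log^{3/2}L},\qquad \langle g_\ell,q'\rangle=\sum_{k=1}^{\ell-n}\|g_k\|^2\ge\frac L3.$$
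By Lemma 1(3), $q'$ is within $o(1)$ of the leading left subspace of $J_{\ell,\ell-n}$. This subspace is independent of $g_\ell$. By (5), w.h.p. for all such $\ell$,
$$L/3\le C\|q'\|\log L/\sqrt K+o(1).$$
Thus $\|q_\ell\|\ge cL\sqrt K/\log L$, and so $\|\nabla S\|\ge cLK/\log L$. The bounds on $\kappa$ follow.

**The constant for MLPs.** Let $\alpha=0$, and let $\Pi_\ell$ project onto $g_\ell^\perp$. Given the layers above $\ell$, the matrix $\Pi_\ell A_\ell$ is independent of $g_{\ell-1}=A_\ell^\top g_\ell$. Conditionally on the whole backward pass, the matrices $\Pi_\ell A_\ell$ are therefore independent projected Gaussians.

Put $S_\ell=\sum_{k=1}^\ell\|g_k\|^2$. Since $q_\ell=A_\ell q_{\ell-1}+g_\ell$ and $\langle g_\ell,q_\ell\rangle=S_\ell$,
$$\|q_\ell\|^2=S_\ell^2/\|g_\ell\|^2+\xi_\ell\|q_{\ell-1}\|^2,$$
where the $\xi_\ell$ are independent $\chi^2_{N-1}/N$ variables. By (4) in dimension $N-1$, all their consecutive products are $1+o(1)$ w.h.p. So $\|q_\ell\|^2=(1+o(1))\sum_{k\le\ell}k^2$ and $\|\nabla S\|^2=(1+o(1))L^4/3$. This gives the stated value of $\kappa$ and proves Theorem 1. ∎

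### A.5 Derivation of the lower bound during training

Fix $\alpha<1/2$ and put $\nu=\min(\varepsilon/9,1/20)$. Note that $K$ is a positive power of $L$.

#### A.5.1 Large backward signals near the input

**Lemma 3.** If $\rho\le R$ and $K^{-1+3\nu}\le R\le K^{-1+4\nu}$, then
$$N(s-1)\ge\frac{c\,\|\beta\|^2}{\zeta^2R^2\log L},\qquad \|\nabla\mathcal L\|\ge\frac{c\,\|\beta\|\,\|r\|}{R\sqrt{\log L}}.$$

*Proof.* Take $n=\lfloor c_1/(2\zeta^2R)\rfloor$. Then $n$ is admissible, $\bar n\asymp1/R$ and $2n<L$. Lemma 2 applies to $2n$ layers.

Put $\Gamma^2=\zeta^2\sum_{i=1}^{2n}\|g_i\|^2$, and choose $\ell\in[1,n]$ with $\|g_\ell\|\le\Gamma/\sqrt{\bar n}$. Lemma 2 then gives $\|g_1\|\le C\Gamma$.

Let $\tilde g_k=(J^0_{2n,k})^\top g_{2n}$. By (6),
$$g_k-\tilde g_k=\sum_{i=k+1}^{2n}(J^0_{i-1,k})^\top\Delta_i^\top g_i.$$
For $k=\ell$, Lemma 1(2) and Cauchy–Schwarz bound this by $C\sqrt{\bar n}\rho\Gamma$. Hence $\|\tilde g_\ell\|\le C\Gamma/\sqrt{\bar n}$. For $k=0$, the matrices $J^0_{i-1,0}$ have norm at most 2, so
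$$\|g_0-\tilde g_0\|\le\rho\|g_1\|+2\rho\Gamma\le C\Gamma/\bar n.$$

By Lemma 1(3), $\tilde g_\ell$ is within $L^{-3}\|g_{2n}\|\le L^{-2}\Gamma$ of the subspace $V$ in Lemma 1(4). Since $\tilde g_0=(H^0_\ell)^\top\tilde g_\ell$, we obtain
$$\gamma_0\|\beta\|=\|g_0\|\le C\sqrt{\frac{\log L}{\bar n}}\,\frac{\Gamma}{\sqrt{\bar n}}+\frac{C\Gamma}{\bar n}\le CR\sqrt{\log L}\;\Gamma.$$
The first claim follows from $S\ge\Gamma^2/\zeta^2$. For the second, (2) and Lemma 2 give $\|\nabla\mathcal L\|\ge\Gamma\|r\|/(2\gamma_0)$. ∎

#### A.5.2 Large gradients across the network

Lemma 3 weakens as $R$ grows, so we also need a bound that keeps the path near its starting point. The difficulty is that signal norms may vary greatly from layer to layer. We find many intervals on which they do not.

**Lemma 4.** Suppose $\rho\le K^{-1+4\nu}$. Let $x$ be a unit vector, and put $h_k=H_kx$ and $\varphi=\langle g_0,x\rangle$. If $|\varphi|\ge1/L$, then
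$$\zeta^2\sum_{k=2}^{L-1}\|g_k\|^2\|h_{k-1}\|^2\ge\Lambda^2\varphi^2,\qquad\text{where }\Lambda=K^{1-3\nu}(\log L)^{-C}.$$

*Proof.* At every layer, $\varphi=\langle g_k,h_k\rangle$. Put $m=\lfloor LK^{-6\nu}\rfloor$ and $\delta=K^{-2\nu}$, so that $\bar m\rho\le\delta$. For an interval $I$ of layers, define
$$M(I)=\max_{k\in I}\|h_k\|\cdot\max_{k\in I}\|g_k\|.$$

*Step 1: many windows have polynomially bounded variation.* Let $Q=\lfloor(L-2)/(4m)\rfloor$, so that $Q\asymp K^{6\nu}$. Put $t_i=1+2mi$ for $0\le i\le2Q$. By Lemma 2, every product of at most $4m$ consecutive layers has norm at most $L$. The numbers
$$X_i=\log\frac{L\|h_{t_{i-1}}\|}{\|h_{t_i}\|},\qquad Y_i=\log\frac{L\|g_{t_i}\|}{\|g_{t_{i-1}}\|}$$
are therefore nonnegative.

The same bound gives $\|h_1\|\le L$ and $\|g_{t_{2Q}}\|\le L$. Since $\|h_k\|\|g_k\|\ge1/L$ for all $k$, both $\|g_1\|$ and $\|h_{t_{2Q}}\|$ are at least $L^{-2}$. Telescoping yields
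$$\sum_{i=1}^{2Q}(X_i+Y_i)\le(4Q+6)\log L\le5Q\log L.$$
So $X_{2j-1}+Y_{2j}\le10\log L$ for at least half of the indices $j\le Q$.

For such $j$, put $k_0=t_{2j-1}$. On $I(k_0,m)=[t_{2j-2},t_{2j}]$, we have $\|h_k\|\le L\|h_{t_{2j-2}}\|$ and $\|g_k\|\le L\|g_{t_{2j}}\|$. Hence
$$M(I(k_0,m))\le L^{10}\|h_{k_0}\|\,\|g_{k_0}\|.\tag{7}$$

*Step 2: choosing a scale.* Fix one of these windows. Starting from $m$, iterate the map $n\mapsto n_+$ a constant number of times, namely $\lceil10/((1-2\alpha)\nu)\rceil$. The intervals $I(k_0,n)$ are nested, and by (7), $M$ falls by a total factor of at most $L^{10}$. Some step therefore satisfies
$$M(I(k_0,n))\le K^\nu M(I(k_0,n_+)),\qquad m(\log L)^{-C}\le n\le m.\tag{8}$$
This $n$ is admissible.

Let $a_h,a_g$ be the maxima of $\|h_k\|,\|g_k\|$ on the outer interval in (8), and let $a'_h,a'_g$ be the maxima on the inner one. Then $a_h\le K^\nu a_h'$ and $a_g\le K^\nu a'_g$.

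*Step 3: comparison with the initial weights.* On the outer interval, define
$$\tilde h_k=J^0_{k,k_0-2n}h_{k_0-2n},\qquad \tilde g_k=(J^0_{k_0+2n,k})^\top g_{k_0+2n}.$$
The sums below run over $k_0-2n<i\le k_0+2n$, where $\sum_i\|\Delta_i\|\le2\delta/\sqrt{\bar n}$. By (6) and Lemma 1(2),
$$\|h_k-\tilde h_k\|\le C\delta a_h,\qquad\|g_k-\tilde g_k\|\le C\delta a_g.$$
For the inner product, (6) gives a bound that is smaller by a factor $\sqrt{\bar n}$:
$$|\varphi-\langle\tilde g_{k_0},\tilde h_{k_0}\rangle|=\Big|\sum_i\langle\tilde g_i,\Delta_ih_{i-1}\rangle\Big|\le\frac{C\delta\,a_ha_g}{\sqrt{\bar n}}.\tag{9}$$

Put $w=2n_+$. Let $u$ and $v$ be the projections of $\tilde h_{k_0-w}$ and $\tilde g_{k_0+w}$ onto the two subspaces in Lemma 1(5). By Lemma 1(2–3), on the inner interval,
$$\|\tilde h_k-u_k\|\le L^{-2}a_h,\qquad\|\tilde g_k-v_k\|\le L^{-2}a_g.$$
Since $\delta K^\nu\to0$, it follows that $\|h_k-u_k\|=o(a'_h)$ and $\|g_k-v_k\|=o(a'_g)$.

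By Lemma 1(5), the norms $\|u_k\|$ are within a factor 4 of one another, and so are the norms $\|v_k\|$. Thus, throughout the inner interval,
$$\|h_k\|\ge a'_h/5,\qquad\|g_k\|\ge a'_g/5.\tag{10}$$
The angle bound in Lemma 1(5), together with (8) and (9), gives
$$|\varphi|\le Ca'_ha'_g\Big(\sqrt{\frac{\log L}{\bar n}}+\frac{\delta K^\nu}{\sqrt{\bar n}}\Big)\le Ca'_ha'_g\sqrt{\frac{\log L}{\bar n}}.\tag{11}$$

*Step 4: summation.* By (10) and (11), the inner interval contributes at least
$$c\,\zeta^2w\,\frac{\bar n\,\varphi^2}{\log L}\ge\bar m^2\varphi^2(\log L)^{-C}$$
to the sum in the lemma. There are at least $Q/2$ disjoint such intervals, and $Q\bar m^2\asymp K^{2-6\nu}$. ∎

#### A.5.3 Proof of Theorem 2

Along an aligned path, $E$ has positive derivative, so we can use it as the time variable. Let $R$ be $K^{-1+3\nu}$ plus the length travelled. Then
$$\rho\le R,\qquad\frac{dR}{dE}\le\frac1{c_0\|\nabla\mathcal L\|}.$$

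**Initial phase.** Put $E_0=c_2/(\gamma_0\sqrt K)$, where $c_2\le E_*/2$ is a small constant. Lemma 1(1) gives $|E(\theta^0)|=o(E_0)$. While $\rho\le c_1/K$ and $E\le E_0$, equation (2) and Lemma 2 with $n=L$ give $\|\nabla\mathcal L\|\ge c\sqrt K/\gamma_0$.

The length travelled in this phase is thus at most $Cc_2/K$. Choose $c_2$ so that this is less than $c_1/K$. The path then stays in that ball for as long as $E\le E_0$.

**Remaining phase.** Suppose $E\ge E_0$ and $R\le K^{-1+4\nu}$. The identity
$$E=-\langle\beta,r\rangle+\tfrac12\beta^\top\Sigma\beta$$
leaves two cases.

- If $|\langle\beta,r\rangle|\ge E/2$, apply Lemma 4 with $x=r/\|r\|$. Its hypothesis holds because $\|r\|\le C$, and so $|\varphi|\ge\gamma_0E_0/(2\|r\|)\ge c/\sqrt K$. By (2), $\|\nabla\mathcal L\|\ge\Lambda E/2$.
- Otherwise $\beta^\top\Sigma\beta\ge E$. Lemma 3 gives $\|\nabla\mathcal L\|\ge c\sqrt{E(E_*-E)}/(R\sqrt{\log L})$.

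In both cases,
$$\frac{dR}{dE}\le\frac{C}{\Lambda E}+\frac{C\sqrt{\log L}}{\sqrt{E(E_*-E)}}\,R.$$
We have $\int_0^{E_*}dE/\sqrt{E(E_*-E)}=\pi$. Also $\log(E_*/E_0)=O(\log L)$, because $\gamma_0\le L^{C_0}$. Grönwall's inequality gives
$$R\le\big(2K^{-1+3\nu}+C\Lambda^{-1}\log L\big)e^{C\sqrt{\log L}}=K^{-1+3\nu}L^{o(1)}.$$
So $R$ never reaches $K^{-1+4\nu}$. Lemma 3 applies along the whole path and yields
$$N(s-1)\ge\frac{c\,LK^{1-8\nu}}{\log L}\|\beta\|^2\ge L^{2-2\alpha-\varepsilon}\|\beta\|^2.\qquad∎$$

#### A.5.4 Proof of Corollary 1

If $\gamma_0\le K^{-1/2}$, Lemma 1(1) gives $s-1\ge(1-o(1))LK/N\to\infty$ at initialisation.

Now let $\gamma_0\ge K^{-1/2}$. Since $E\le\|b\|\|\beta\|$, Theorem 2 gives $s\ge cL^\varepsilon$ on any aligned path once $E\ge e/2$. This proves the claim about the energy on the BP trajectory.

Suppose that one of the two flows satisfies $\|\nabla\mathcal F^*-\nabla\mathcal L\|\le\tau\|\nabla\mathcal L\|$ whenever $E\le e$. The two gradients can then vanish only together. They are nonzero initially, and a smooth flow cannot reach an equilibrium in finite time. The flow is therefore $\sqrt{1-\tau^2}$-aligned until $E=e$. The bounds in §A.5.3 keep $\|\nabla\mathcal L\|$ away from zero on this stretch, so $E$ does reach $e$.

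For either flow, the assumed inequality gives
$$-\frac{d\mathcal F^*}{dt}\ge(1-\tau)\frac{dE}{dt}.$$
For BP, this follows from $\langle\nabla\mathcal F^*,\nabla\mathcal L\rangle\ge(1-\tau)\|\nabla\mathcal L\|^2$. For PC, it follows from $\|\nabla\mathcal F^*\|\ge(1-\tau)\|\nabla\mathcal L\|$ and Cauchy–Schwarz.

Hence $\mathcal F^*$ drops by at least $(1-\tau)e/2$ between $E=e/2$ and $E=e$. But $\mathcal F^*=O(L^{-\varepsilon})$ at $E=e/2$, and $\mathcal F^*\ge0$. This is a contradiction. ∎

### A.6 Derivation of the upper bound

Work in the convex ball $\rho\le c_1/K$, where Lemma 2 applies with $n=L$. There, by (2),
$$\frac{K\|r\|}{4\bar\gamma}\le\|\nabla\mathcal L\|\le\frac{CK\|r\|}{\bar\gamma}.\tag{12}$$

**The BP flow.** Initially $E=o(1)$. While the flow is in the ball, its length is at most
$$\int\frac{dE}{\|\nabla\mathcal L\|}\le\frac{C\bar\gamma}{K}\int\frac{dE}{\sqrt{E_*-E}}\le\frac{C\bar\gamma}{K},$$
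with $C$ independent of $\bar\gamma$. For small $\bar\gamma$, the flow therefore stays within radius $c_1/(2K)$ forever.

From now on, constants may depend on $\bar\gamma$. Since $\eta_0\gamma_0^2=\bar\gamma^2/K^2$, (12) gives $\dot E\asymp E_*-E$. This proves the exponential decay. It also keeps $\|r\|$ bounded below on every fixed time interval.

**Smoothness.** For a unit perturbation $v=(v_1,\dots,v_L)$ of $\theta$, we have $\sum_\ell\zeta_\ell\|v_\ell\|\le\sqrt{3K}$. Differentiating the matrix products and using Lemma 2 gives
$$\|\partial H_\ell\|\le CK,\qquad\|\partial\beta\|\le C\sqrt K/\gamma_0\le CK,\qquad\|\partial^2\beta\|\le CK^{3/2}/\gamma_0\le CK^2.$$
Thus $\beta$, $r$ and $\mathcal L$ are bounded on the ball, and $\|\nabla^2\mathcal L\|\le CK^2$. The BP vector field is therefore $O(1)$-Lipschitz.

**Comparison with PC.** On the ball, $S\asymp L$, so $s-1\asymp LK/N=\epsilon_L$. Also $\|q_\ell\|\le CL\sqrt K$, which gives $\|\nabla S\|\le CLK$ and $\|\nabla s\|\le CK\epsilon_L$. By (3),
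$$\|\nabla\mathcal F^*-\nabla\mathcal L\|\le(s-1)\|\nabla\mathcal L\|+\mathcal L\|\nabla s\|\le CK\epsilon_L.\tag{13}$$
The two vector fields thus differ by $O(\epsilon_L/K)$. By Grönwall's inequality, the trajectories stay within $O(\epsilon_L/K)$ of each other on any fixed time interval. In particular, the PC flow remains in the ball.

The derivative bounds now show that the predictors and feature maps differ by $O(\epsilon_L)$. Hence $\|r\|$ is bounded below on both trajectories, and (12) and (13) give the relative gradient bound. This proves Theorem 3. ∎

## References

- Chizat, L. and Netrapalli, P. (2024). The feature speed formula: a flexible approach to scale hyper-parameters of deep neural networks. arXiv:2311.18718.
- Du, S. and Hu, W. (2019). Width provably matters in optimization for deep linear neural networks. *ICML*.
- Forasassi, M., Qi, C. and Salvatori, T. (2027). Scaling predictive coding to large language models. arXiv:2612.49276.
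- Hanin, B. and Paouris, G. (2021). Non-asymptotic results for singular values of Gaussian matrix products. *Geometric and Functional Analysis*.
- Innocenti, F., Achour, E. M., Singh, R. and Buckley, C. L. (2024). Only strict saddles in the energy landscape of predictive coding networks? arXiv:2408.11979.
- Innocenti, F., Achour, E. M. and Buckley, C. L. (2025). μPC: Scaling predictive coding to 100+ layer networks. *NeurIPS*.
- Innocenti, F., Achour, E. M. and Bogacz, R. (2026). On the infinite width and depth limits of predictive coding networks. arXiv:2602.07697.
- Ishikawa, S., Yokota, R. and Karakida, R. (2024). Local loss optimization in the infinite width: stable parameterization of predictive coding networks and target propagation. Preprint.
- Jelassi, S., Hanin, B., Ji, Z., Reddi, S., Bhojanapalli, S. and Kumar, S. (2023). Depth dependence of μP learning rates in ReLU MLPs. Preprint.
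- Kerjan, T., Høier, R. and Scellier, B. (2026). Training a predictive coding network on ImageNet using equilibrium propagation. arXiv:2606.03584.
- Li, M., Nica, M. and Roy, D. (2021). The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. *NeurIPS*.
- Marion, P. and Chizat, L. (2024). Deep linear networks for regression are implicitly regularized towards flat minima. arXiv:2405.13456.
- Newman, C. M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. *Communications in Mathematical Physics*.
- Oliviers, G., Lominadze, E. and Bogacz, R. (2026). Understanding sample efficiency in predictive coding. arXiv:2605.11911.
- Pennington, J., Schoenholz, S. and Ganguli, S. (2017). Resurrecting the sigmoid in deep learning through dynamical isometry. *NeurIPS*.
- Whittington, J. and Bogacz, R. (2017). An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. *Neural Computation*.
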